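# Exact asymptotics of empirical risk minimization for the Convex Aggregation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the worst-case excess risk of empirical risk minimization (ERM) over the convex hull of $M$ functions, in bounded regression with an arbitrary random design. At a fixed confidence level it is $4M/n$ when $1\ll M\ll\sqrt n$, and $\sqrt{27\log(eM/\sqrt n)/(2n)}$ when $\sqrt n\ll M\le e^{o(n)}$. We also find its value at every confidence level $1-e^{-u}$ with $1\le u\ll n$. The same quantities give the worst-case error of this procedure in model selection aggregation. No procedure with values in the convex hull does better. Among all procedures, the fixed-confidence minimax error is smaller by the factors $4$ and $3\sqrt3/4$ respectively, and an explicit shrinkage of ERM attains it.

## 1 Introduction and main results

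This note asks how large the error of empirical risk minimization over a convex hull can be, and how much of that error is avoidable.

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, and are given a dictionary $F=\{f_1,\dots,f_M\}$ with $M\ge2$. The only assumption is that $|Y|\le1$ and $|f_j|\le1$. A bound $b$ in place of $1$ multiplies all the errors below by $b^2$. Put
$$R(f)=\mathbb E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
Let $f^*$ and $\hat f$ minimize $R$ and $R_n$ over $\mathrm{conv}(F)$. We consider two of the problems studied in [10, 14].

1. In *Convex (C) aggregation*, the error of $f$ is $\mathcal E(f)=R(f)-R(f^*)$.
2. In *Model Selection (MS) aggregation*, it is $R(f)-\min_FR$, which is at most $\mathcal E(f)$.

Procedures may be randomized. A procedure is *proper* if its output lies in $\mathrm{conv}(F)$.

Write $L=\log(eM/\sqrt n)$. Tsybakov [14] showed that the optimal rate of (C) aggregation is
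$$\psi=\begin{cases}M/n&\text{if }M\le\sqrt n,\\ \sqrt{L/n}&\text{if }M>\sqrt n.\end{cases}$$
Lecué and Mendelson [9] proved two results on $\hat f$. First, its (MS) error can exceed $cM/n$ when $M\le\sqrt n$, and $c(nL)^{-1/2}$ when $\sqrt n<M\le\exp(cn^{1/3})$. Second, for orthogonal dictionaries, $\mathcal E(\hat f)\le c\max(\psi,u/n)$ with probability at least $1-e^{-u}$. Lecué [8] removed the orthogonality assumption, and Bellec [3] gave another approach through localized Gaussian widths.

These bounds hold up to absolute constants, so they do not tell whether another procedure beats ERM. Exact constants are classical for $\ell_1$ balls in the Gaussian sequence model [5]. We know of none for (C) aggregation in the present setting, where the design is unknown and the model may be misspecified.

For $u\ge0$, let $q(M,u)$ be the root $q\ge M$ of $q-M-M\log(q/M)=2u$. This is Chernoff's bound on the $(1-e^{-u})$-quantile of $\chi^2_M$. Define
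$$r_n(M,u)=\begin{cases}\dfrac{4\,q(M,u)}n&\text{if }M\le\sqrt n,\\[2mm] \sqrt{\dfrac{27L}{2n}}+\dfrac{8u}n&\text{if }M>\sqrt n.\end{cases}$$
Asymptotic statements refer to $n\to\infty$, with $M$ and $u$ depending on $n$. In the *small range*, $M\to\infty$ and $M/\sqrt n\to0$. In the *large range*, $M/\sqrt n\to\infty$ and $\log M=o(n)$.

We begin with the lower bound.

**Theorem A.** *Let $M$ be in either range, let $1\le u=o(n)$ and fix $\epsilon>0$. The following hold for $n$ large.*

1. *There are a dictionary of cardinality at most $M$ and a distribution for which $\hat f$ is almost surely unique and, with probability greater than $e^{-u}$,*
$$R(\hat f)\ge\min_{f\in F}R(f)+(1-\epsilon)\,r_n(M,u).$$
2. *There is a dictionary of cardinality at most $M$ such that every proper procedure $\bar f$ satisfies, for some distribution, $\mathcal E(\bar f)\ge(1-\epsilon)\,r_n(M,u)$ with probability greater than $e^{-u}$.*

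*If $u=o(n\psi)$, both probabilities can be taken to tend to $1$.*

In the large range, part 1 improves the lower bound of [9] by the unbounded factor $L$, and extends it from $\log M\le cn^{1/3}$ to $\log M=o(n)$. The gain in order has a simple source: adding $f^*$ to the dictionary leaves the hull unchanged and makes the (MS) and (C) errors equal. The next result shows that the constants cannot be improved either.

**Theorem B.** *There is an absolute constant $c$ such that, for all $n$, $M$, $u>0$, every dictionary and every distribution, with probability at least $1-e^{-u}$ every empirical minimizer satisfies*
$$R(\hat f)\le\min_{f\in\mathrm{conv}(F)}R(f)+(1+c\delta)\,r_n(M,u).$$
*Here $\delta=M^{-1/7}$ if $M\le\sqrt n$, and $\delta=\psi^{1/3}+\log(eL)/L$ if $M>\sqrt n$.*

Theorem B recovers the bounds of [8, 9], and $\delta\to0$ in both ranges. Thus ERM is asymptotically minimax among proper procedures, at all the confidence levels of Theorem A at once. By integration, its worst-case expected error, for (C) and for (MS), is equivalent to $4\psi$ in the small range and to $\sqrt{27/2}\,\psi$ in the large one.

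One can do better by leaving the convex hull. Let $\Phi=(f_1,\dots,f_M)^\top$ and set $\tilde f=(1-\hat\Lambda)\hat f$, where
$$\hat\Lambda(x)=\begin{cases}\Phi(x)^\top\Big(\sum_{i=1}^n\Phi(X_i)\Phi(X_i)^\top+M^{4/3}I\Big)^{-1}\Phi(x)&\text{if }M\le\sqrt n,\\[1mm] \sqrt2\,\psi\,\big(1-\hat f(x)^2\big)&\text{if }M>\sqrt n.\end{cases}$$

**Theorem C.** *Let $r^*=\psi$ in the small range and $r^*=\sqrt8\,\psi$ in the large range, and fix $\epsilon>0$.*

1. *Uniformly over dictionaries and distributions, $\mathcal E(\tilde f)\le(1+\epsilon)r^*$ with probability tending to $1$.*
2. *There are dictionaries of cardinality at most $M$ such that every procedure $\bar f$ satisfies, for some distribution, $\mathcal E(\bar f)\ge(1-\epsilon)r^*$ with probability tending to $1$.*

So ERM misses the minimax error by exactly $4$ in the small range and $3\sqrt3/4$ in the large range. We do not determine the exact constants when $M$ is of order $\sqrt n$, nor the analogue of Theorem C when $u$ is of order $n\psi$ or larger.

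Several ingredients are borrowed. Maurey's sampling method [11] entered aggregation in [10, 14] and is central to [3, 8]; see also [12]. We use it within the PAC-Bayesian method [4], together with Gaussian perturbations as in [1]. The number $8$ is the inverse of the exp-concavity constant of the square loss [6]. Shrinking by the leverage is the idea behind the Vovk–Azoury–Warmuth predictor [2, 16], and its advantage over least squares on Euclidean balls is studied in [15]. The sparse prior in Section 3.2 is modelled on [5], and the volume argument in Section 3.1 on converse bounds in source coding [7].

As for notation, $P$ and $P_n$ denote the true and empirical means, and $\|\cdot\|$ is the Euclidean norm. We write $f_\lambda=\langle\lambda,\Phi\rangle$. The letter $c$ stands for positive absolute constants, not always the same.

## 2 On the origin of the constants

This section is informal and is not used in the proofs.

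Take $Y\equiv1$, and let the dictionary consist of independent signs with means close to $-t$. A well-spread convex combination is almost the constant $-t$, so its residual is $1+t$. Raise the means of a few functions by $\tau$. If there are many more than $1/\tau$ of them, their average lowers the risk by about $2(1+t)\tau$.

In the large range these functions cannot be located unless $\tau$ exceeds $\sqrt{2(1-t^2)}\,\psi$. The resulting error is
$$\sqrt8\,(1+t)\sqrt{1-t^2}\;\psi .$$
It is largest at $t=1/2$, where it equals $\sqrt{27/2}\,\psi$. In the small range the variance of the dictionary plays no role. The error behaves like $(1+t)^2\chi^2_M/n$, and $t\to1$ gives the constant $4$.

When $t>0$, moving the prediction towards $0$ reduces the risk. A proper procedure cannot make this move, but $\tilde f$ does. For $\tilde f$ the hardest case is therefore $t=0$, which gives the constants $\sqrt8$ and $1$.

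## 3 Proof of the lower bounds (Theorem A)

Fix a small $\epsilon>0$. It suffices to prove the bounds with $1-c\epsilon$ in place of $1-\epsilon$, and we may pass to subsequences. We draw the distribution from a prior. A lower bound on the averaged probability then holds for at least one distribution. We first prove part 2, always with $Y\equiv1$.

Let $z\in\{-1,1\}^m$ have independent coordinates with means $-t+\theta_j$, and put
$$D(\beta)=\mathbb E(1-\langle\beta,z\rangle)^2=(1-\langle\beta,\mathbb Ez\rangle)^2+\sum_j\beta_j^2\,\mathrm{Var}(z_j).\tag{3.1}$$

### 3.1 The case $M\ll\sqrt n$

Take $t=0$, $m=M-1$ and $A=(\sqrt n/M)^{1/2}$, so that $A\to\infty$. Let $\sqrt n\,\theta$ be uniform on $[-A,A]^m$. Then
$$m\|\theta\|_\infty\le1/A,\qquad\|\theta\|^2\le n^{-1/2}.$$
Set $I(y)=(y-1-\log y)/2$.

**Lemma 3.1.** *Fix $0<y'<y$. Uniformly over estimators $\hat\theta$ based on $n$ copies of $z$, the probability that $n\|\hat\theta-\theta\|^2\ge y'm$ tends to $1$ if $y<1$, and is at least $e^{-m(I(y)+o(1))}$ if $y>1$.*

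**Proof.** Let $\varrho_j$ be the posterior density of $\sqrt n\,\theta_j$, evaluated at the true value. The variables $\xi_j=-2\log(\sqrt{2\pi}\,\varrho_j)$ are i.i.d. We first show that $\xi_1$ converges in law to $\chi^2_1$.

Let $B$ count the observations with $z_1=1$, and let $b_s$ be its probability mass function when $\theta_1=s$. Since $\int_{-1}^1b_s(B)\,ds=2/(n+1)$,
$$\varrho_1=\frac{n+1}{2\sqrt n}\cdot\frac{b_{\theta_1}(B)}{w}.$$
Here $w$ is the mass of $[-A/\sqrt n,A/\sqrt n]$ under the rescaled beta law on $[-1,1]$ with density proportional to $s\mapsto b_s(B)$. That law has mean $\theta_1+O_{\mathbb P}(n^{-1/2})$ and variance $O(1/n)$. Also $A-\sqrt n|\theta_1|\to\infty$ in probability. Hence $w\to1$ in probability. The de Moivre–Laplace local theorem, which is uniform for success probabilities near $1/2$, gives the claimed convergence.

Next, let $J\subset[-A,A]$ be a unit interval containing $\sqrt n\,\theta_1$. By Jensen's inequality,
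$$\varrho_1\le\int_J\frac{b_{\theta_1}(B)}{b_{s/\sqrt n}(B)}\,ds .$$
Given $\theta_1$, the integrand has mean at most $(1+2/n)^n\le e^2$. So the negative parts of the $\xi_j$ have uniformly bounded moments.

Let $\mathcal A=\{\sum_j\xi_j\ge ym\}$. If $y<1$, truncating the $\xi_j$ from above and applying Chebyshev's inequality gives $\mathbb P(\mathcal A)\to1$. If $y>1$, then for each fixed $d$,
$$\mathbb P(\mathcal A)\ge\mathbb P(\xi_1+\dots+\xi_d>yd)^{\lfloor m/d\rfloor}\,\mathbb P(\xi_1>y)^d .$$
By Cramér's theorem, $d^{-1}\log\mathbb P(\chi_d^2>yd)\to-I(y)$. Letting $n\to\infty$ and then $d\to\infty$ gives $\mathbb P(\mathcal A)\ge e^{-m(I(y)+o(1))}$.

On $\mathcal A$, the posterior density of $\sqrt n\,\theta$ at the true value is at most $(2\pi e^y)^{-m/2}$. A ball of radius $\sqrt{y'm}$ has volume at most $(2\pi ey')^{m/2}$. Conditioning on the data,
$$\mathbb P\big(\mathcal A,\ n\|\hat\theta-\theta\|^2<y'm\big)\le(y'e^{1-y})^{m/2}=e^{-mI(y)}(y'/y)^{m/2}.$$
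In both cases this is $o(\mathbb P(\mathcal A))$. ∎

Let $T$ be the simplex with the $M$ vertices $e_1,\dots,e_m$ and $-m^{-1}(1,\dots,1)$. It contains every $\beta$ with $\|\beta\|_\infty\le1/(3m)$: give the last vertex weight $\lambda_0=(1-\sum_j\beta_j)/2$, and give $e_j$ weight $\beta_j+\lambda_0/m$.

Put $\sigma=2-\epsilon$, $X=z$ and $g_\beta=-1+\epsilon+\sigma\langle\beta,z\rangle$. The dictionary consists of the $g_\beta$ with $\beta$ a vertex of $(\epsilon/\sigma)T$. These functions are bounded by $1$, and $R(g_\beta)=\sigma^2D(\beta)$. For $n$ large, $g_\theta\in\mathrm{conv}(F)$.

By (3.1), $D(\theta)\le1-\|\theta\|^2+\|\theta\|^4$ and
$$D(\beta)\ge\underline D(\beta):=1-2\langle\beta,\theta\rangle+(1-2\|\theta\|^2)\|\beta\|^2-\|\theta\|^4.\tag{3.2}$$
The slack in (3.2) will be needed in Section 5. Using $\|\beta\|^2\le2\|\beta-\theta\|^2+2\|\theta\|^2$, we get
$$\underline D(\beta)-D(\theta)\ge(1-4n^{-1/2})\|\beta-\theta\|^2-6/n.\tag{3.3}$$

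Suppose that $u/M\to a<\infty$. Then $q(M,u)/M\to y_0$, where $y_0\ge1$ and $I(y_0)=a$. Apply Lemma 3.1 to the coefficient vector $\beta$ returned by the procedure, with $(1-\epsilon)y_0<y'<y<y_0$, and with $y>1$ if $a>0$. By (3.3), on the event of the lemma,
$$\mathcal E(\bar f)\ge(1-o(1))\,\sigma^2y'M/n\ge(1-c\epsilon)\,r_n(M,u).$$
The probability of this event tends to $1$ if $a=0$. If $a>0$, it exceeds $e^{-u}$ for $n$ large, because $I(y)<a$.

The case $u/M\to\infty$ is treated at the end of Section 3.2.

### 3.2 The case $M\gg\sqrt n$

Let $t\in\{0,1/2\}$, and set
$$\tau=(1-\epsilon)\sqrt{2(1-t^2)}\,\psi,\qquad k=\lceil1/(\epsilon\tau)\rceil,\qquad N=\lfloor M/(2k)\rfloor,\qquad m=kN .$$
Then $\tau\to0$, $k\tau=O(1)$ and $(\log N)/L\to1$. Split the coordinates into $k$ blocks of size $N$. Let $J$ contain one uniformly chosen index from each block, independently, and let $\theta=\tau\mathbf 1_J$.

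**Lemma 3.2.** *There is a function $\alpha\ge0$ of the $n$ copies of $z$, with $\mathbb E\alpha\to1$, such that for every $\beta\in\mathbb R^m$ the posterior probability of*
$$3\sum_j|\beta_j|\theta_j\le\tfrac12\|\beta\|^2+\epsilon\tau\tag{3.4}$$
*is at least $\alpha$.*

**Proof.** Let $p_j$ be the posterior probability that $j\in J$. Let $\ell_j$ be the likelihood ratio of $\theta_j=\tau$ against $\theta_j=0$. Consider one block, with selected index $j_0$. Within it, $p_j=\ell_j/\sum_i\ell_i$.

The data of the block have density $N^{-1}\sum_i\ell_i$ relative to their law under $\theta=0$. Hence $\mathbb E(\sum_i\ell_i)^{-1}=1/N$, and
$$\mathbb E\sum_{j\text{ in the block}}p_j^2=\mathbb Ep_{j_0}\le\mathbb P(\ell_{j_0}>N^{1-\epsilon})+N^{-\epsilon}.$$
The variable $\log\ell_{j_0}$ has variance $O(n\tau^2)=O(L)$ and mean
$$(1+o(1))\frac{n\tau^2}{2(1-t^2)}=(1+o(1))(1-\epsilon)^2L .$$
By Chebyshev's inequality, $\mathbb Ep_{j_0}\to0$. Summing over the blocks gives $\tau\,\mathbb E\|p\|^2=o(k\tau)=o(1)$.

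The left side of (3.4) has posterior mean at most $3\tau\|p\|\|\beta\|$. The right side is at least $\sqrt{2\epsilon\tau}\,\|\beta\|$. By Markov's inequality we may take $\alpha=\big(1-3\|p\|\sqrt{\tau/(2\epsilon)}\big)_+$. ∎

Now take $t=1/2$. To obtain the term $8u/n$ we add an independent component. Let $\varsigma$ be a hidden uniform sign, and define $w>0$ by $n\epsilon w^2/2=(1-\epsilon)u$, so that $w\to0$. Let $z_0\in\{-1,0,1\}$ satisfy $\mathbb P(z_0=\pm1)=\epsilon(1\pm\varsigma w)/2$.

Put $X=(z,z_0)$. For a probability vector $\lambda$ and $|a|\le1$, let
$$g_{\lambda,a}=\langle\lambda,z\rangle\mathbf 1_{\{z_0=0\}}+(-1+\epsilon+\epsilon az_0)\mathbf 1_{\{z_0\ne0\}} .$$
These functions form the convex hull of the $2m\le M$ functions $g_{e_j,\pm1}$, which we take as the dictionary. With $\sigma=2-\epsilon$,
$$R(g_{\lambda,a})=(1-\epsilon)D(\lambda)+\epsilon\big(\sigma^2-2\sigma\epsilon\varsigma wa+\epsilon^2a^2\big).$$
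The excess risk is therefore the sum of two nonnegative terms, one depending on $\lambda$ and one on $a$.

For the first term, (3.1) gives
$$D(\lambda)\ge\tfrac94-3\langle\lambda,\theta\rangle+\tfrac34\|\lambda\|^2,\qquad D(\mathbf 1_J/k)\le(\tfrac32-\tau)^2+\epsilon\tau .$$
Whenever $\lambda$ satisfies (3.4), the first term is thus at least
$$(1-\epsilon)(3-2\epsilon-\tau)\tau\ge(1-c\epsilon)\sqrt{27/2}\,\psi .$$
If $u=o(n\psi)$, Lemma 3.2 finishes the proof.

Otherwise we may assume that $u\to\infty$. For $n$ large, the optimal value $a=\varsigma\sigma w/\epsilon$ is admissible. So if $\varsigma a\le0$, the second term is at least
$$\epsilon\sigma^2w^2\ge(1-c\epsilon)\,8u/n .$$

Let $\alpha_0$ be the smaller of the two posterior probabilities of $\varsigma$. Let $N_0$ and $S_0$ be the sample sums of $z_0^2$ and $z_0$. Relative to $w=0$, the likelihood of $\varsigma$ is
$$(1-w^2)^{N_0/2}\Big(\frac{1+w}{1-w}\Big)^{\varsigma S_0/2}.$$
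Under $w=0$, with probability at least $1/2$ we have $N_0\le\epsilon n+2\sqrt n$ and $|S_0|\le2\sqrt n$. Since $w\sqrt n=O(\sqrt u)$, both likelihoods are then at least $e^{-(1-\epsilon+o(1))u}$. It follows that
$$\mathbb E\alpha_0\ge\tfrac14e^{-(1-\epsilon+o(1))u}.$$

Given the data, $J$ and $\varsigma$ are independent. The variables $\alpha$ and $\alpha_0$ are independent as well. Whatever $(\lambda,a)$ the procedure returns, both lower bounds therefore hold with probability at least $\mathbb E\alpha\cdot\mathbb E\alpha_0$. This exceeds $e^{-u}$ for $n$ large.

Finally, in the small range with $u/M\to\infty$, we have $r_n(M,u)=(8+o(1))u/n$. Here we use the second component alone, with two functions that vanish on $\{z_0=0\}$. This proves part 2.

### 3.3 The (MS) aggregation problem

Carry out the constructions with $M-1$ in place of $M$, which changes $r_n$ by a factor $1+o(1)$. Append to $X$ independent variables $V_j$, uniform on $[0,n^{-2}]$, and replace each $f_j$ by
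$$f_j'=(1-n^{-2})f_j-V_j\in[-1,1).$$
The risk of each convex combination changes by $O(n^{-2})=o(r_n)$.

The vectors $(f_j'(X_i))_{i\le n}$ have a joint density, so almost surely they are in general position in $\mathbb R^n$. The response vector $(1,\dots,1)$ lies outside their convex hull. Its projection on the hull therefore lies in a supporting hyperplane, and the vectors in that hyperplane are affinely independent. Hence the weights $\hat\lambda$ of ERM for the new dictionary are unique.

Now $f_{\hat\lambda}$ is a randomized proper procedure for the original dictionary. Choose a distribution for which part 2 applies to it. For that distribution, add the risk minimizer over $\mathrm{conv}\{f_j'\}$ to the new dictionary. Neither the hull nor ERM changes, and the (MS) error becomes equal to the (C) error. This proves part 1. ∎

## 4 Proof of Theorem B

The first-order condition for ERM is
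$$P_n(Y-\hat f)(\hat f-f^*)\ge0.\tag{4.1}$$
We replace its two factors by *independent* unbiased random approximations. This preserves (4.1) exactly on average, so the quadratic and multiplier processes never have to be bounded separately.

We use the PAC-Bayesian inequality in the following form (see [4]), whose short proof is recalled in the Appendix. Here $K$ is the Kullback–Leibler divergence.

**Lemma 4.1.** *Let $\pi$ be a probability measure on a space $\Omega$, and let $(\chi_\omega)_{\omega\in\Omega}$ be a measurable family of functions of $(X,Y)$, each of them bounded. With probability at least $1-e^{-u}$, every probability measure $\nu$ for which the integrals are finite satisfies*
$$\int P_n\chi_\omega\,d\nu\le\int(Pe^{\chi_\omega}-1)\,d\nu+\frac{K(\nu,\pi)+u}n .$$

The exact constants rest on an elementary inequality.

**Lemma 4.2.** *Let $y,a\in[-1,1]$, and let $U$ be a random variable in $[-1,1]$ with mean $f$. Put $h=f-a$ and $\zeta=y-U$. For $0\le\gamma\le1/4$,*
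$$\mathbb E\,\zeta^2e^{\gamma\zeta h}\le4\qquad\text{and}\qquad\mathbb E\,e^{\gamma\zeta h}\le1+\gamma(y-f)h+2\gamma^2h^2 .$$

**Proof.** By symmetry, assume $h\ge0$. Then $\zeta^2e^{\gamma\zeta h}\le e^{h/2}\zeta_+^2+\zeta_-^2$, which is a convex function of $U$. Its mean is largest when $U\in\{-1,1\}$. So, with $p=(1-f)/2$,
$$\mathbb E\,\zeta^2e^{\gamma\zeta h}\le pe^{h/2}(1+y)^2+(1-p)(1-y)^2 .$$
Since $f\ge h-1$, we have $p\le1-h/2\le e^{-h/2}$. The right side is thus at most $(1+y)^2+(1-y)^2\le4$. The second claim follows from the first by Taylor's formula in $\gamma$. ∎

Suppose that each $\omega$ determines bounded functions $U$ and $W$ of $x$, with $|U|\le1$. Suppose also that each probability vector $\lambda$ is assigned a law $\nu_\lambda$ on $\Omega$, under which $U$ and $W$ are independent with means $f_\lambda$ and $h=f_\lambda-f^*$. Write $\mathbb E_\lambda$ for integration against $\nu_\lambda$. Put $\zeta=Y-U$ and
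$$\Delta_\lambda=\mathbb E_\lambda\Big[e^{\gamma\zeta h}\big(e^{\gamma\zeta(W-h)}-1\big)\Big].$$
In both of our constructions $W$ is bounded or Gaussian with bounded variance, so all the integrals are finite.

**Proposition 4.3.** *Fix $\pi$ and $0<\gamma\le1/4$. With probability at least $1-e^{-u}$, every empirical minimizer $\hat f=f_\lambda$ satisfies*
$$\mathcal E(\hat f)+(1-4\gamma)Ph^2\le\frac2\gamma\Big(P\Delta_\lambda+\frac{K(\nu_\lambda,\pi)+u}n\Big).$$

**Proof.** Apply Lemma 4.1 to $\chi=\gamma\zeta W$. By independence and (4.1), $\mathbb E_\lambda P_n\chi\ge0$. By Lemma 4.2, pointwise,
$$\mathbb E_\lambda e^\chi-1\le\gamma(Y-f_\lambda)h+2\gamma^2h^2+\Delta_\lambda .$$
It remains to use the identity $2P(Y-f_\lambda)h=-\mathcal E(f_\lambda)-Ph^2$. ∎

### 4.1 The case $M\le\sqrt n$

Set
$$\mu=M^{4/3}/n,\qquad S=P\Phi\Phi^\top+\mu I,\qquad\Lambda=n^{-1}\Phi^\top S^{-1}\Phi,\qquad l=\lceil M^{2/3}\rceil .$$
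Then $0\le\Lambda\le M^{-1/3}$ and $P\Lambda\le M/n$. Fix $\eta\in(0,1)$ and take $\gamma=(1-\eta)/4$.

Let $\omega=(\alpha,\beta)$, where $\alpha$ is a probability vector with coordinates in $l^{-1}\mathbb Z$ and $\beta\in\mathbb R^M$. Put $U=f_\alpha$ and $W=f_\beta-f^*$.

Under $\nu_\lambda$, the vector $\alpha$ records the frequencies of $l$ independent draws from $\lambda$. Independently, $\beta\sim\mathcal N(\lambda,(\gamma nS)^{-1})$.

Under $\pi$, the vector $\alpha$ is uniform over its at most $M^l$ values. Given $\alpha$, we let $\beta\sim\mathcal N(m_\alpha,(\eta\gamma nS)^{-1})$, where $m_\alpha$ minimizes
$$Q_\alpha(\beta)=P(f_\beta-f^*)^2+\mu\|\beta-\alpha\|^2 .$$

We have $(\lambda-m_\alpha)^\top S(\lambda-m_\alpha)=Q_\alpha(\lambda)-Q_\alpha(m_\alpha)\le Q_\alpha(\lambda)$ and $\mathbb E_\lambda\|\lambda-\alpha\|^2\le1/l$. The chain rule and the formula for the divergence between Gaussian laws give
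$$K(\nu_\lambda,\pi)\le l\log M+\frac M2\Big(\eta-1+\log\frac1\eta\Big)+\frac{\eta\gamma n}2\Big(Ph^2+\frac\mu l\Big).$$

At each point, $W-h$ is a centered Gaussian variable of variance $\Lambda/\gamma$. Since $\gamma\zeta^2\Lambda/2\le M^{-1/3}$,
$$\Delta_\lambda=\mathbb E_\lambda\Big[e^{\gamma\zeta h}\big(e^{\gamma\zeta^2\Lambda/2}-1\big)\Big]\le(1+M^{-1/3})\frac\gamma2\,\Lambda G,\qquad G:=\mathbb E_\lambda\zeta^2e^{\gamma\zeta h}.$$
By Lemma 4.2, $G\le4$.

Insert these bounds in Proposition 4.3. The terms $\eta Ph^2$ cancel, leaving
$$\mathcal E(\hat f)\le P(\Lambda G)-\frac{4M}n+\frac4n\cdot\frac{M\log(1/\eta)+2(u+l\log M)}{1-\eta}+\frac{5M^{2/3}}n.\tag{4.2}$$

The inequality $\log x\le x-1$, applied to $x=\eta q/M$, shows that
$$q(M,u)=\inf_{0<\eta<1}\frac{M\log(1/\eta)+2u}{1-\eta}.$$
For $u>0$ the infimum is attained at $\eta=M/q(M,u)$. Since $P(\Lambda G)\le4M/n$, the best deterministic choice of $\eta$ in (4.2) gives
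$$n\,\mathcal E(\hat f)\le4q(M,u+l\log M)+5M^{2/3}.$$

The same formula shows that $q(M,\cdot)$ is concave. Using $\log(1/\eta)\le(1-\eta)/\eta$, it also gives $q(M,s)\le(\sqrt M+\sqrt{2s})^2$. As $q(M,0)=M$,
$$q(M,u+l\log M)-q(M,u)\le q(M,l\log M)-M\le cM^{6/7}.$$
The claim follows because $q(M,u)\ge M$. ∎

### 4.2 The case $M>\sqrt n$

Since $\mathcal E(\hat f)\le4$, we may assume that $\psi\le1$. Fix $\kappa\in[1/8,1]$, and set
$$\gamma=1/4,\qquad k=\lceil\kappa/\psi\rceil,\qquad l=\lceil\psi^{-1/3}\rceil .$$
Under $\nu_\lambda$, draw two independent samples of dictionary elements from $\lambda$, of sizes $l$ and $k$. Let $\omega$ be the resulting pair of multisets, and let $U$ and $W+f^*$ be their averages. Take $\pi$ uniform over all such pairs. Then
$$K(\nu_\lambda,\pi)\le l\log M+\log\binom{M+k-1}k\le l\log M+k\log\big(e(1+M/k)\big).$$
We have $M/k\le8e^{L-1}\sqrt L$ and $\log M\le2L\log(e/\psi)$. Together with $L/n=\psi^2$, these give
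$$K(\nu_\lambda,\pi)/n\le(\kappa+c\delta)\psi .$$

At each point, $W-h$ is an average of $k$ independent centered variables, bounded by $2$ and of variance at most $1-f_\lambda^2$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ yields, for $|a|\le1/2$,
$$\mathbb E_\lambda e^{a(W-h)}-1\le\exp\Big(\frac{a^2(1-f_\lambda^2)}{2k}e^{1/k}\Big)-1\le\Big(1+\frac ck\Big)\frac{a^2(1-f_\lambda^2)}{2k}.$$
Apply this conditionally on $U$, with $a=\zeta/4$. Since $e^{\zeta h/4}\le1+|h|$ and $\mathbb E_\lambda\zeta^2\le(Y-f_\lambda)^2+1/l$,
$$8P\Delta_\lambda\le\frac{v(f_\lambda)+c\,(l^{-1}+k^{-1}+P|h|)}{4k},\qquad v(f):=P\big[(Y-f)^2(1-f^2)\big].$$

As $f^*$ minimizes $R$ over a convex set, $Ph^2\le\mathcal E(f_\lambda)$. Proposition 4.3 therefore gives
$$\mathcal E(\hat f)\le B+c\delta\psi+c\psi\sqrt{\mathcal E(\hat f)},\qquad B:=\Big(\frac{v(\hat f)}{4\kappa}+8\kappa\Big)\psi+\frac{8u}n .$$
Solve this quadratic inequality, using $B\ge\psi$ and $\sqrt\psi\le\delta$. With probability at least $1-e^{-u}$,
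$$\mathcal E(\hat f)\le(1+c\delta)\Big[\Big(\frac{v(\hat f)}{4\kappa}+8\kappa\Big)\psi+\frac{8u}n\Big].\tag{4.3}$$
Finally,
$$v(\hat f)\le\max_{0\le s\le1}(1+s)^2(1-s^2)=27/16 .$$
For $\kappa=\sqrt{27/512}$, the coefficient of $\psi$ inside the bracket is at most $\sqrt{27/2}$. ∎

## 5 Proof of Theorem C

**Proof of the upper bound.** For $n$ large, $0\le\hat\Lambda\le1$. Expanding the square gives
$$R(\tilde f)-R(\hat f)+P\big[\hat\Lambda(Y-\hat f)^2\big]=P\big[\hat\Lambda Y^2-\hat\Lambda(1-\hat\Lambda)\hat f^2\big]\le P\hat\Lambda.\tag{5.1}$$

In the large range, use (4.3) with $\kappa=1/\sqrt{32}$ and $u=\sqrt{n\psi}$. With probability tending to $1$,
$$\mathcal E(\hat f)\le\sqrt2\,\big(v(\hat f)+1\big)\psi+o(\psi)=P\big[\hat\Lambda(Y-\hat f)^2\big]+\sqrt2\,\psi+o(\psi).$$
Adding (5.1) and using $P\hat\Lambda\le\sqrt2\,\psi$ gives $\mathcal E(\tilde f)\le(\sqrt8+o(1))\psi$.

In the small range, use (4.2) with $u=l\log M$ and $1-\eta=M^{-1/6}$. Then, uniformly,
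$$G\le e^{4\gamma}\big((Y-\hat f)^2+1/l\big)=(Y-\hat f)^2+o(1).$$
So, with probability tending to $1$,
$$\mathcal E(\hat f)\le P\big[\Lambda(Y-\hat f)^2\big]+o(M/n).\tag{5.2}$$

To replace $\Lambda$ by $\hat\Lambda$, we use the matrix Bernstein inequality [13]. For independent centered symmetric $M\times M$ matrices with $\|B_i\|_{\rm op}\le\rho$, it states that
$$\mathbb P\Big(\Big\|\sum_iB_i\Big\|_{\rm op}\ge s\Big)\le2M\exp\Big(-\frac{s^2/2}{\|\sum_i\mathbb EB_i^2\|_{\rm op}+\rho s/3}\Big).$$
The matrices $A_i=n^{-1}S^{-1/2}\Phi(X_i)\Phi(X_i)^\top S^{-1/2}$ satisfy $0\preceq A_i\preceq M^{-1/3}I$ and $\sum_i\mathbb EA_i\preceq I$. For $B_i=A_i-\mathbb EA_i$, both $\rho$ and the variance term can thus be bounded by $M^{-1/3}$.

Take $s=M^{-1/7}$. With probability tending to $1$,
$$(1-s)S\preceq P_n\Phi\Phi^\top+\mu I\preceq(1+s)S .$$
On this event $\hat\Lambda=(1+o(1))\Lambda$ uniformly in $x$. Since $P\Lambda\le M/n$, adding (5.1) and (5.2) gives $\mathcal E(\tilde f)\le(1+o(1))M/n$. ∎

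**Proof of the lower bound.** Use the priors of Section 3 with $t=0$. Let $Y$ be a uniform sign independent of $z$, and put $X=Yz$. The sample is equivalent to $n$ copies of $z$ together with independent signs, so Lemmas 3.1 and 3.2 still apply. Moreover, $R(\langle\beta,\cdot\rangle)=D(\beta)$.

We first show that an arbitrary function does essentially no better than a linear one. Let $E_0$ denote the uniform mean on $\{-1,1\}^m$, and set $\beta(f)=E_0[xf(x)]$, which does not depend on $\theta$. We claim that if $\|\theta\|\le1/2$, then
$$R(f)\ge\underline D(\beta(f)),\tag{5.3}$$
with $\underline D$ as in (3.2).

Let $p_e$ and $p_o$ be the even and odd parts of $p(x)=\prod_j(1+\theta_jx_j)$. Then
$$R(f)=1+E_0[p_ef^2-2p_of],\qquad p_e(x)\ge\sqrt{p(x)p(-x)}\ge1-\|\theta\|^2 .$$
Write $p_o=\langle\theta,x\rangle+g$. By orthogonality of the monomials,
$$E_0g^2\le\sum_{i\ge3}\|\theta\|^{2i}/i!\le\|\theta\|^6 .$$
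Hence $2|E_0gf|\le\|\theta\|^2E_0f^2+\|\theta\|^4$. Bessel's inequality $E_0f^2\ge\|\beta(f)\|^2$ now gives (5.3).

In the small range, take as dictionary the linear functions indexed by the vertices of $T$. For $n$ large, $\theta\in T$. By (5.3) and (3.3),
$$\mathcal E(\bar f)\ge(1-4n^{-1/2})\|\beta(\bar f)-\theta\|^2-6/n .$$
Lemma 3.1, with $1-\epsilon<y'<y<1$, gives the result.

In the large range, take the $m$ coordinate functions. Here $\|\theta\|^2=k\tau^2=O(\tau)$. By Lemma 3.2, the vector $\beta(\bar f)$ satisfies (3.4) with probability tending to $1$. In that case (5.3) gives $R(\bar f)\ge1-\epsilon\tau-O(\tau^2)$. On the other hand,
$$R(f^*)\le D(\mathbf 1_J/k)\le(1-\tau)^2+\epsilon\tau .$$
Therefore $\mathcal E(\bar f)\ge(2-2\epsilon-o(1))\tau\ge(1-c\epsilon)\sqrt8\,\psi$. Since $\epsilon$ is arbitrary, this completes the proof. ∎

## Appendix

**Proof of Lemma 4.1.** Put $Z_\omega=nP_n\chi_\omega-n\log Pe^{\chi_\omega}$. By independence and Fubini's theorem, $\mathbb E\int e^{Z_\omega}d\pi=1$. By Markov's inequality, $\int e^{Z_\omega}d\pi\le e^u$ with probability at least $1-e^{-u}$. On that event, the Donsker–Varadhan inequality gives, for every $\nu$,
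$$\int Z_\omega\,d\nu\le K(\nu,\pi)+\log\int e^{Z_\omega}d\pi\le K(\nu,\pi)+u .$$
Divide by $n$ and use $\log x\le x-1$. ∎
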